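# A Covering Proof of the Chiang–Yao Theorem on Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a locally convex Hausdorff space, and let $\mathcal Z$ be a Hausdorff topological vector space ordered by a closed convex cone $C\ne\mathcal Z$ with nonempty interior. Chiang and Yao proved that the vector variational inequality on a nonempty convex $\mathcal L$-compact set $K\subset X$ is solvable for every continuous operator $T:K\to\mathcal L_b(X,\mathcal Z)$ of class $(S)_+$ that satisfies an additional hypothesis on vector suprema. We give a short proof that does not need this hypothesis. If there were no solution, two test points would rule out a whole $\mathcal L$-neighborhood of any given point. Finitely many test points would then rule out all of $K$, contradicting Brouwer's theorem. The only other theorem used is that weakly bounded sets are bounded.

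**Key Words.** Vector variational inequalities, $(S)_+$ condition, topology of bounded convergence, Brouwer fixed-point theorem.

## 1. Introduction

Throughout, $X$ and $\mathcal Z$ are real Hausdorff topological vector spaces, and $C\ne\mathcal Z$ is a closed convex cone in $\mathcal Z$ with nonempty interior. Thus $\operatorname{Int}C$ is convex and $0\notin\operatorname{Int}C$. We write $\mathcal L(X,\mathcal Z)$ for the space of continuous linear maps from $X$ to $\mathcal Z$, and $\langle f,x\rangle$ for $f(x)$.

Given $K\subset X$ and $T:K\to\mathcal L(X,\mathcal Z)$, a point $\hat x\in K$ solves the vector variational inequality $\mathrm{VVI}(T,K,C)$ if

$$\langle T\hat x,y-\hat x\rangle\notin-\operatorname{Int}C,\quad\text{for all }y\in K.$$

The problem goes back to Giannessi (Ref. 1). For $\mathcal Z=\mathbb R$ and $C=[0,\infty)$, it is the classical variational inequality. In that case, Guo and Yao (Ref. 2) obtained solutions on weakly compact convex subsets of reflexive Banach spaces for demicontinuous operators of class $(S)_+$, with no monotonicity assumption. Chiang and Yao (Ref. 3, Theorem 4.1) proved the following vector analog, whose terms are defined in Section 2.

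**Theorem 1.1.** Let $X$ be locally convex, let $K\subset X$ be nonempty, convex, and $\mathcal L$-compact, and let $T:K\to\mathcal L_b(X,\mathcal Z)$. Then $\mathrm{VVI}(T,K,C)$ is solvable under the following two hypotheses:

(i) $T$ is continuous and of class $(S)_+$;

(ii) whenever $\{x_\alpha\}$ is a convergent net in $K$ and $x\in K$, the set $\operatorname{Sup}\{\langle Tx_\gamma,x-x_\gamma\rangle:\gamma\succeq\beta\}$ is nonempty for a cofinal set of indices $\beta$.

Their proof first derives an existence theorem for compact sets from the Ky Fan lemma. It shows, using projections, that the finite-dimensional sections of $K$ are compact, and solves the problem on each section. It then finds a cluster point of these solutions and passes to the limit by means of a theorem on vector upper limits, which is where (ii) enters.

We prove Theorem 1.1, without (ii), by a single covering argument. The proof uses no projections, approximate problems, preliminary existence theorem, or calculus of vector upper limits. Its main observation is that, if $y$ shows that $x$ is not a solution, then every point $\mathcal L$-close to $x$ is shown not to be a solution either by $y$ or by $x$ itself.

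The ideas have clear predecessors. Testing against both a limit point and one further point occurs in Ref. 3, and earlier in the work of Brézis, Nirenberg, and Stampacchia (Ref. 4), which is the closest argument known to us. There, as in Ref. 3, it serves to identify a cluster point of solutions of finite-dimensional problems. Step 2 below is the contrapositive form of this idea, and in that form the approximate problems are unnecessary. Attaching finitely many deviations to a neighborhood of each nonequilibrium point is a device from the theory of discontinuous games (Refs. 5–6). Step 3 is the partition-of-unity argument of Browder (Ref. 7).

Related existence results for vector equilibrium problems under $(S)_+$ conditions are due to Fang and Huang (Ref. 8) and to Chiang (Ref. 9), who also treats a weak $(S)_+$ condition. We have not seen the full texts of these two papers. Our comparison of proofs is therefore with Refs. 3–4, and we claim no priority for the removal of (ii).

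Section 2 contains the definitions and Section 3 the proof. Section 4 deduces the corresponding result for coercive problems on sets that need not be $\mathcal L$-compact.

We denote the convex hull of $A$ by $\operatorname{co}(A)$, and the standard simplex in $\mathbb R^n$ by $\Delta_n=\{\lambda:\lambda_i\ge0,\ \sum_i\lambda_i=1\}$. Topological terms without the prefix $\mathcal L$ refer to the original topology.

## 2. $\mathcal L$-Topology and the $(S)_+$ Condition

The definitions are those of Ref. 3. The $\mathcal L$-topology is the coarsest topology on $X$ for which every $f\in\mathcal L(X,\mathcal Z)$ is continuous. Convergence in it is written $x_\alpha\xrightarrow{\mathcal L}x$. The space $\mathcal L_b(X,\mathcal Z)$ is $\mathcal L(X,\mathcal Z)$ with the topology of uniform convergence on bounded subsets of $X$.

For a set $E\subset\mathcal Z$ and a net $\{z_\alpha\}$ in $\mathcal Z$, put

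$$\operatorname{Sup}E=\{z\in\bar E:(z+\operatorname{Int}C)\cap E=\emptyset\},\qquad \operatorname{Inf}E=\{z\in\bar E:(z-\operatorname{Int}C)\cap E=\emptyset\},$$

$$\operatorname{Limsup}z_\alpha=\operatorname{Inf}\bigcup_\alpha\operatorname{Sup}\{z_\beta:\beta\succeq\alpha\}.$$

An operator $T:K\to\mathcal L(X,\mathcal Z)$ is of class $(S)_+$ if a net $\{x_\alpha\}$ in $K$ converges to $x$ whenever $x_\alpha\xrightarrow{\mathcal L}x$ and $\operatorname{Limsup}\langle Tx_\alpha,x_\alpha-x\rangle\subset\mathcal Z\setminus\operatorname{Int}C$.

Since $\operatorname{Sup}E$ and $\operatorname{Inf}E$ lie in $\bar E$, a closed set that contains every $z_\alpha$ also contains $\operatorname{Limsup}z_\alpha$. The set $\mathcal Z\setminus\operatorname{Int}C$ is closed. Hence, for $T$ of class $(S)_+$ and $x_\alpha,x\in K$,

$$x_\alpha\xrightarrow{\mathcal L}x\ \text{ and }\ \langle Tx_\alpha,x_\alpha-x\rangle\notin\operatorname{Int}C\ \text{ for all }\alpha\quad\Longrightarrow\quad x_\alpha\to x.\tag{1}$$

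This is all that we use of the $(S)_+$ condition.

## 3. Existence Theorem

**Theorem 3.1.** Let $X$ be locally convex, and let $K\subset X$ be nonempty, convex, and $\mathcal L$-compact. If $T:K\to\mathcal L_b(X,\mathcal Z)$ is continuous and of class $(S)_+$, then $\mathrm{VVI}(T,K,C)$ is solvable.

This contains Theorem 1.1. The proof relies on two textbook results.

**Theorem 3.2.** (Mackey; see Ref. 10, Theorem 3.18.) A subset of a locally convex Hausdorff space is bounded if every continuous linear functional is bounded on it.

**Theorem 3.3.** (Brouwer, Ref. 11.) Every continuous map of $\Delta_n$ into itself has a fixed point.

**Proof of Theorem 3.1.** For $y\in K$, let

$$U(y)=\{x\in K:\langle Tx,x-y\rangle\in\operatorname{Int}C\}.$$

Suppose that there is no solution. This means that the sets $U(y)$ cover $K$.

*Step 1. Each $U(y)$ is open in $K$.* Fix $z\ne0$ in $\mathcal Z$. For every continuous linear functional $\varphi$ on $X$, the map $x\mapsto\varphi(x)z$ belongs to $\mathcal L(X,\mathcal Z)$. So $\varphi(K)z$ is compact, and $\varphi(K)$ is bounded. By Theorem 3.2, $K$ is bounded.

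As $u\to x$ in $K$, we therefore have $Tu-Tx\to0$ uniformly on $K-y$, and so

$$\langle Tu,u-y\rangle=\langle Tu-Tx,u-y\rangle+\langle Tx,u-y\rangle\longrightarrow\langle Tx,x-y\rangle.$$

Thus $U(y)$ is the preimage of $\operatorname{Int}C$ under a continuous map.

*Step 2. Finitely many of the sets $U(y)$ cover $K$.* Given $x\in K$, choose $y$ with $x\in U(y)$. We claim that

$$U(x)\cup U(y)\ \text{ is an }\mathcal L\text{-neighborhood of }x\text{ in }K.$$

Otherwise, some net $\{x_\alpha\}$ in $K$ avoids both sets and $\mathcal L$-converges to $x$. Because it avoids $U(x)$, it converges to $x$ by (1). It must then enter the open set $U(y)$, a contradiction.

Since $K$ is $\mathcal L$-compact, finitely many of these neighborhoods cover it. Hence $K=U(y_1)\cup\dots\cup U(y_n)$ for some $y_1,\dots,y_n\in K$.

*Step 3. No such finite cover exists.* Define $p:\Delta_n\to K$ by $p(\lambda)=\sum_i\lambda_iy_i$. The set $F_i=\{\lambda\in\Delta_n:p(\lambda)\notin U(y_i)\}$ is closed by Step 1, and it contains the $i$th vertex. So $d_i(\lambda)=\operatorname{dist}(\lambda,F_i)$ is continuous, and it is positive exactly when $p(\lambda)\in U(y_i)$.

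By Step 2, $\sum_jd_j>0$ on $\Delta_n$. By Theorem 3.3, the map $(d_1,\dots,d_n)/\sum_jd_j$ has a fixed point $\lambda\in\Delta_n$. Then $x=p(\lambda)$ lies in $U(y_i)$ whenever $\lambda_i>0$, and the convexity of $\operatorname{Int}C$ gives

$$0=\langle Tx,x-x\rangle=\sum_{\lambda_i>0}\lambda_i\langle Tx,x-y_i\rangle\in\operatorname{Int}C.$$

This is impossible. $\square$

**Remark 3.1.** Local convexity is used only to show that $K$ is bounded, so it can be dropped when $K$ is assumed bounded. Boundedness also settles a point in the proof of equation (1) of Ref. 3. That proof places a convergent net inside a compact set, which is not possible for nets in general, but a bounded set is all that it requires.

**Remark 3.2.** Brouwer's theorem, or an equivalent, cannot be avoided, because it is a special case of Theorem 3.1. Let $g:\Delta_n\to\Delta_n$ be continuous, and take $X=\mathbb R^n$, $K=\Delta_n$, $\mathcal Z=\mathbb R$, $C=[0,\infty)$, and $Tx=x-g(x)$. The $(S)_+$ condition holds automatically in $\mathbb R^n$. Testing a solution $\hat x$ with $y=g(\hat x)$ gives $-|\hat x-g(\hat x)|^2\ge0$.

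## 4. Sets That Are Not $\mathcal L$-Compact

The finite cover also yields Theorem 5.1 of Ref. 3, again without the hypothesis on vector suprema.

**Theorem 4.1.** Let $X$ be locally convex, let $K\subset X$ be convex, and let $T:K\to\mathcal L_b(X,\mathcal Z)$ be continuous and of class $(S)_+$. Let $K_0,K_1\subset K$ be nonempty and $\mathcal L$-compact, with $K_1$ convex. Suppose that each $x\in K\setminus K_0$ admits $y\in K_1$ with $\langle Tx,x-y\rangle\in\operatorname{Int}C$. Then $\mathrm{VVI}(T,K,C)$ is solvable.

**Proof.** Suppose not. Steps 1 and 2 do not use convexity of $K$, and they apply unchanged to the subsets

$$U_0(y)=\{x\in K_0:\langle Tx,x-y\rangle\in\operatorname{Int}C\},\quad y\in K,$$

of the $\mathcal L$-compact set $K_0$. Hence $K_0=U_0(y_1)\cup\dots\cup U_0(y_n)$ for some $y_1,\dots,y_n\in K$.

The set $K'=\operatorname{co}(K_1\cup\{y_1,\dots,y_n\})\subset K$ is the image of $K_1\times\Delta_{n+1}$ under the map

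$$(x,\lambda)\longmapsto\lambda_{n+1}x+\sum_{i=1}^n\lambda_iy_i.$$

This map is continuous when $K_1$ and $K'$ carry the $\mathcal L$-topology, so $K'$ is $\mathcal L$-compact. By Theorem 3.1, $\mathrm{VVI}(T,K',C)$ has a solution $\hat x$. Since $K_1\subset K'$, the hypothesis forces $\hat x\in K_0$. Then $\hat x\in U_0(y_i)$ for some $i$, which is impossible because $y_i\in K'$. $\square$
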